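\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HZ}{H_{\ZZ}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Planar Network Induction and Scaling Limits\\ of Multimodular M-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M-convexity and multimodularity are both preserved by splitting, and a function induced by a planar network has both properties. This paper investigates which functions in real variables are scaling limits of functions in $n$ integer variables with both properties. Each property alone can always be discretized, but the two together impose further conditions. A positive definite quadratic form is a scaling limit if and only if it is the energy of a circular planar resistor network. The Hessian of a scaling limit can jump across a hyperplane if and only if the normal vector is cyclically unimodal. Consequently, the two properties can always be discretized together exactly when $n\le 3$, or $n\le4$ for quadratic forms. For $n\ge4$, no pointwise condition on the Hessian characterizes the scaling limits.
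\end{abstract}

\section{Introduction}

In network flow theory, the minimum cost of meeting an integer demand vector at $n$ terminals is a standard example of an M-convex function \cite{Mbook}. Suppose that the network is drawn in a disk, with the terminals in order on the boundary. A flow is then a difference of potentials on the faces, and this makes the same function multimodular in the sense of Hajek \cite{Haj}. We denote by $\PP_n$ the class of functions with both properties.

Murota \cite{Mnet} examined direct sum, splitting, aggregation, and network induction for the main classes of discrete convex functions. One of his findings is that multimodularity, although lost under aggregation and network induction, is preserved by splitting. Since M-convexity is preserved too, a member of $\PP_n$ on a region of any size can be studied through a function of $\{0,1\}$-variables with the same two properties. This suggests asking what the members of $\PP_n$ look like on large regions.

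The question of this paper is the following. Both properties make sense for a convex function $F$ in real variables. If $F$ has both, is it a {\em scaling limit} of $\PP_n$? That is, can $F(x)$ be approximated by $m^{-2}f(mx)$ with $f\in\PP_n$ and $m$ large? For either property alone the answer is yes. For the two together we find two obstructions, and we determine each of them exactly.
\begin{itemize}
\item
Values of the Hessian: A positive definite quadratic form is a scaling limit if and only if it is the energy of a planar resistor network (Theorem~\ref{THquad}). Thus a scaling limit obeys determinantal inequalities of every order up to $n/2$. For $n\ge5$ these do not follow from M-convexity and multimodularity in real variables.
\item
Jumps of the Hessian: There is a scaling limit whose Hessian jumps across the hyperplane $\ip{\nu}{x}=0$ if and only if $\nu$ is cyclically unimodal (Theorem~\ref{THcrease}). As a consequence, for $n\ge4$ there are smooth functions that are not scaling limits, although each of their second-order Taylor polynomials is one (Theorem~\ref{THsmooth}).
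\end{itemize}
Table~\ref{TB} gives the resulting answer for every $n$.

\begin{table}[ht]
\centering
\caption{Discretization of functions in real variables}\label{TB}
\medskip
\begin{tabular}{l|c|c|l}
\hline
Property & Quadratic & Smooth & Reference\\ \hline\hline
M-convex & Y & Y & Prop.~\ref{PRsep}\\
Multimodular & Y & Y & Prop.~\ref{PRsep}\\ \hline
Both, $n\le3$ & Y & Y & Prop.~\ref{PRsep}\\
Both, $n=4$ & Y & \textbf{N} & Prop.~\ref{PRfour}, Thm.~\ref{THsmooth}\\
Both, $n\ge5$ & \textbf{N} & \textbf{N} & Ex.~\ref{EXfive}\\ \hline
\multicolumn{4}{l}{\small Y: every regular function (Section~\ref{SClimit}) of this kind is a}\\
\multicolumn{4}{l}{\small limit of discrete functions with the same property.}
\end{tabular}
\end{table}

The intersection of the two classes was studied by Moriguchi and Murota \cite{MMinc}, who showed that it contains many nonseparable functions. Its bounded sets correspond to the integral polypositroids of Lam and Postnikov \cite{LP}. Its members satisfy three-term tropical Pl\"ucker relations, whose solutions were represented by planar flows by Danilov, Karzanov, and Koshevoy \cite{DKK} and by Speyer and Williams \cite{SW}. Our Proposition~\ref{PRplanar} is a combination of \cite{SW} with the splitting theorem of \cite{Mnet}, and serves as a tool. Submodularity of optimal flow costs goes back to work on substitutes and complements such as \cite{GV}. M-convexity in real variables is due to Murota and Shioura \cite{MSconj,MSquad}, and the responses of planar resistor networks were characterized in \cite{CGV,CIM}.

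The proof of Theorem~\ref{THcrease} uses the solution of the octahedron recurrence by Robbins and Rumsey \cite{RR}; see also \cite{EKLP,Spe}. Formulas of this kind were applied to large random hives in \cite{NST}. The cutting and gluing in that proof follow the methods of homogenization \cite{DM} and of the variational principle for domino tilings \cite{CKP}, although no periodicity or randomness is assumed here. To our knowledge, the scaling limits of $\PP_n$ have not been studied before.

Section~\ref{SCdef} contains the definitions and preliminary facts. Section~\ref{SCquad} deals with quadratic limits and Section~\ref{SCnonquad} with nonquadratic ones. The longer proofs are collected in Section~\ref{SCproof}.

\section{Definitions of Function Classes and Scaling Limits}\label{SCdef}

Let $N=\{1,\dots,n\}$ with $n\ge2$, where indices are read modulo $n$. The $i$th unit vector is $e_i$, the characteristic vector of $I\subseteq N$ is $\one_I$, and $\one=\one_N$. We write $|x|$ for the Euclidean norm and $s_\pm=\max(\pm s,0)$. Let
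\[
H=\{x\in\RR^n\mid x_1+\dots+x_n=0\},\qquad \HZ=H\cap\ZZ^n,\qquad (Dq)_i=q_i-q_{i-1}.
\]
The map $D$ sends $\ZZ^n$ onto $\HZ$.

\subsection{M-convexity and multimodularity}

Let $f:\HZ\to\RR\cup\{+\infty\}$ have a nonempty effective domain $\dom f$. It is {\em M-convex} if, for $x,y\in\dom f$ and $i$ with $x_i>y_i$, there is $j$ with $x_j<y_j$ and
\begin{equation}\label{exc}
f(x)+f(y)\ge f(x-e_i+e_j)+f(y+e_i-e_j).
\end{equation}
An M-convex function extends to a convex function on $H$ \cite{Mbook}. The function $f$ is {\em multimodular} if $f\circ D$ is submodular on $\ZZ^n$. This is the definition in \cite[Section 2.5]{Mnet}, specialized to functions whose domain lies in $H$.

The class $\PP_n$ consists of the functions with both properties. Dropping the last variable identifies it with the class of multimodular M$^\natural$-convex functions in $n-1$ variables.

\begin{proposition}\label{PRop}
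The following operations preserve the conjunction of M-convexity and multimodularity, provided that the resulting domain is nonempty.

\noindent{\rm(1)} Translation, multiplication by a positive number, and addition of a separable convex function (in particular, restriction to a box).

\noindent{\rm(2)} Fixing a variable at $0$ and deleting it.

\noindent{\rm(3)} Splitting, which replaces each variable by the sum of a block of consecutive new variables.

\noindent{\rm(4)} For bounded $\dom f$ and $\eps>0$, the passage from $f$ to
\begin{equation}\label{ring}
f^\eps(x)=\min_{\xi\in\ZZ^n}\Big\{f(x-D\xi)+\frac{|\xi|^2}{2\eps}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
Parts (1) and (2) are standard \cite{MMmult,Mbook}, and Part (3) is \cite[Propositions 4.3 and 4.5]{Mnet}. In Part (4), $f^\eps$ is induced from $f$ by a network containing a cycle through the terminals, so it is M-convex \cite[Theorem 4.7]{Mnet}. Moreover, $f^\eps(Dq)=\min_{q'}\{f(Dq')+|q-q'|^2/(2\eps)\}$, and partial minimization preserves submodularity.
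\end{proof}

\begin{lemma}\label{LMoct}
Let $f\in\PP_n$, let $y\in\ZZ^n$ have component sum $-2$, and write $f_{ij}=f(y+e_i+e_j)$. For $a<b<c<d$ we have
\begin{equation}\label{oct}
f_{ac}+f_{bd}=\min\{f_{ab}+f_{cd},\ f_{ad}+f_{bc}\}.
\end{equation}
\end{lemma}
\begin{proof}
The inequality $\ge$ follows from \eqref{exc}. For the converse, let $I=\{b,\dots,c-1\}$ and $J=\{a,\dots,d-1\}$. Take $q'$ with $Dq'=y+e_c+e_d$ and put $q=q'+\one_I+\one_J-\one$. Then $Dq=y+e_a+e_b$, $q\wedge q'=q-\one_I$, and $q\vee q'=q'+\one_I$. Since $D\one_I=e_b-e_c$, submodularity gives $f_{ac}+f_{bd}\le f_{ab}+f_{cd}$. The remaining inequality follows by cyclic symmetry.
\end{proof}

\subsection{Planar networks}

A {\em planar network} $G$ is a finite directed graph embedded in a closed disk, with terminals $w_1,\dots,w_n$ in this order on the boundary. A flow $\xi$ {\em delivers} $x\in H$ if its net inflow is $x_i$ at $w_i$ and zero at all other vertices. Given convex arc costs $\varphi_a:\ZZ\to\RR\cup\{+\infty\}$, the function induced by $G$ is
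\[
f_G(x)=\inf\Big\{\sum_a\varphi_a(\xi_a)\ \Big|\ \xi\text{ is integral and delivers }x\Big\}.
\]
We assume that $f_G>-\infty$ and $\dom f_G\neq\emptyset$. Let $\Delta=\{x\in H\mid x\ge-\one\}$, a simplex with $0$ in its interior.

\begin{proposition}\label{PRplanar}
\quad

\noindent{\rm(1)} A function induced by a planar network belongs to $\PP_n$.

\noindent{\rm(2)} Let $m$ be a positive integer and let $f\in\PP_n$ be finite on $m\Delta\cap\HZ$. The restriction of $f$ to this set is induced by a planar network in which each arc cost is affine on a finite integer interval and $+\infty$ outside it.
\end{proposition}
\begin{proof}
See Section~\ref{SCprfplanar}.
\end{proof}

A {\em planar resistor network} is a planar network with a resistance $r_a>0$ on each arc. Its {\em response matrix} maps the potentials imposed at the terminals to the currents entering there. If the terminals are connected to each other, its {\em energy} at $x\in H$ is the minimum of $\frac12\sum_a r_a\xi_a^2$ over real flows, of either sign, that deliver $x$.

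For $F:H\to\RR$ let $F^\bullet(p)=\sup_{x\in H}\{\ip px-F(x)\}$, where $p\in\RR^n$. For a positive definite quadratic form $Q$ on $H$, define the symmetric matrix $\Lambda(Q)$ by
\[
Q^\bullet(p)=\tfrac12\,p^\top\Lambda(Q)\,p .
\]
It has zero row sums and rank $n-1$. By Thomson's principle, a resistor network has energy $Q$ if and only if its response matrix is $\Lambda(Q)$.

A {\em circular minor} of a matrix $\Lambda$ is a number $(-1)^k\det(\Lambda_{i_sj_t})_{s,t=1}^k$, where $k\ge1$ and the indices $i_1,\dots,i_k,j_k,\dots,j_1$ are distinct and in cyclic order.

\begin{theorem}[\cite{CIM}; see also \cite{CGV}]\label{THcim}
A symmetric matrix with zero row sums is the response matrix of a planar resistor network if and only if all its circular minors are nonnegative. For each $n$ there is such a network whose circular minors are all positive.
\end{theorem}

\subsection{Scaling limits}\label{SClimit}

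Let $\Omega\subseteq H$ be nonempty, open, and convex. A continuous function $F:\Omega\to\RR$ is a {\em scaling limit} of functions $f_k$ if there are numbers $m_k\to\infty$ such that
\begin{equation}\label{limit}
\sup_{z\in\HZ\cap m_kK}\big|\,m_k^{-2}f_k(z)-F(z/m_k)\,\big|\longrightarrow0
\end{equation}
for every compact $K\subseteq\Omega$. Unless another class is named, we require $f_k\in\PP_n$. The factor $m_k^{-2}$ is only a normalization, because $\PP_n$ is closed under positive multiples.

A scaling limit is convex, since the $f_k$ are convex-extensible. Condition \eqref{limit} is unaffected when $m_k$ is multiplied by $1+o(1)$. We may therefore assume that
\begin{equation}\label{dyadic}
m_k\in\ZZ,\text{ and each power of $2$ divides $m_k$ for all large $k$.}
\end{equation}

\begin{lemma}\label{LMblow}
\quad

\noindent{\rm(1)} A locally uniform limit of scaling limits on $\Omega$ is a scaling limit on $\Omega$.

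\noindent{\rm(2)} Let $F$ be a scaling limit with $F(x^0+x)=\ell(x)+F_0(x)+o(|x|^2)$ at some $x^0\in\Omega$, where $\ell$ is affine and $F_0$ is continuous and positively homogeneous of degree two. Then $F_0$ is a scaling limit on $H$.
\end{lemma}
\begin{proof}
Part (1) is a diagonal argument. For Part (2), translate $f_k$ by a lattice point nearest to $m_kx^0$, subtract an affine function, and replace $m_k$ by $\lambda m_k$. This shows that $\lambda^{-2}(F(x^0+\lambda x)-\ell(\lambda x))$ is a scaling limit on $\lambda^{-1}(\Omega-x^0)$. Let $\lambda\downarrow0$ and use the diagonal argument again.
\end{proof}

We call $F:H\to\RR$ {\em regular} if it is strongly convex and has a Lipschitz gradient. A regular function is {\em multimodular} if $F\circ D$ is submodular on $\RR^n$, and {\em M-convex} if $F^\bullet$ is submodular on $\RR^n$. By \cite{MSconj}, the latter is equivalent to the exchange property in real variables. In particular, a positive definite form $Q$ is M-convex exactly when the off-diagonal entries of $\Lambda(Q)$ are nonpositive.

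\begin{proposition}\label{PRsep}
Let $F$ be regular.

\noindent{\rm(1)} If $F$ is multimodular, it is a scaling limit of multimodular functions.

\noindent{\rm(2)} If $F$ is M-convex, it is a scaling limit of M-convex functions.

\noindent{\rm(3)} If $F$ has both properties and $n\le3$, it is a scaling limit of $\PP_n$.
\end{proposition}
\begin{proof}
For (1), take $f_k(z)=k^2F(z/k)$. This also proves (3), since multimodularity and M$^\natural$-convexity coincide in at most two variables \cite[Remark 2.2]{MMmult}.

For (2), consider the submodular functions on $\{p\in\ZZ^n\mid |p_i-p_j|\le k^2\text{ for all }i,j\}$ that are invariant under adding $\one$. They form a rational polyhedral cone, which contains $p\mapsto F^\bullet(p/k)$. Choose a rational member $g$ within $1/k$ of this function, and an integer $m_k\ge k$ for which $m_kg$ is integer-valued. By discrete conjugacy \cite[Theorem 8.12]{Mbook}, the function
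\[
f_k(z)=\frac{m_k}{k}\max_p\{\ip pz-km_k\,g(p)\}
=m_k^2\max_p\{\ip{p/k}{z/m_k}-g(p)\}
\]
is M-convex. Condition \eqref{limit} holds because $F$ is the conjugate of $F^\bullet$.
\end{proof}

\section{Quadratic Scaling Limits}\label{SCquad}

M-convexity of a quadratic form says that its circular minors of order one are nonnegative. Being a scaling limit requires this for all orders.

\begin{theorem}\label{THquad}
For a positive definite quadratic form $Q$ on $H$, the following are equivalent.

\noindent{\rm(a)} $Q$ is a scaling limit on some $\Omega$.

\noindent{\rm(b)} There is $f\in\PP_n$ such that $f-Q$ is bounded on $\HZ$.

\noindent{\rm(c)} $Q$ is the energy of a planar resistor network.

\noindent{\rm(d)} All circular minors of $\Lambda(Q)$ are nonnegative.
\end{theorem}
\begin{proof}
See Section~\ref{SCprfquad}.
\end{proof}

\begin{remark}
A positive semidefinite form $Q$ is a scaling limit if and only if $Q+\eps|x|^2$ is one for every $\eps>0$, by Proposition~\ref{PRop} (1) and Lemma~\ref{LMblow} (1). Hence the theorem determines all quadratic scaling limits. By Lemma~\ref{LMblow} (2), these are exactly the forms that occur as second-order terms of arbitrary scaling limits. A convex function has such a term at almost every point, by Alexandrov's theorem.
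\end{remark}

\begin{proposition}\label{PRfour}
For $n=4$, every positive definite quadratic form that is M-convex and multimodular is a scaling limit.
\end{proposition}
\begin{proof}
Put $c_{ij}=-\Lambda(Q)_{ij}\ge0$ for $i\ne j$. The remaining circular minors are $c_{14}c_{23}-c_{13}c_{24}$ and $c_{12}c_{34}-c_{13}c_{24}$. Let $M$ be $\Lambda(Q)$ without its last row and column. The Hessian of $Q$ in the variables $x_1,x_2,x_3$ is $M^{-1}$, and expansion of the cofactors gives
\[
\frac{\partial^2(Q\circ D)}{\partial q_1\partial q_3}
=(M^{-1})_{13}-(M^{-1})_{23}=\frac{c_{13}c_{24}-c_{14}c_{23}}{\det M}.
\]
This is nonpositive by multimodularity. The other minor is nonnegative by cyclic symmetry, so Theorem~\ref{THquad} applies.
\end{proof}

\begin{example}\label{EXfive}
For $n\ge5$ and $\theta>0$ let
\[
Q(x)=\tfrac12|x|^2+\tfrac\theta2\big((x_1+x_2)^2+(x_2+x_3)^2\big).
\]
This form is multimodular. It is M-convex for small $\theta$, because $\Lambda=\Lambda(Q)$ tends to $I-\one\one^\top/n$ as $\theta\to0$. Let $P$ be the inverse of the Hessian of the displayed expression on $\RR^n$. Then $\Lambda=P-P\one\one^\top P/(\one^\top P\one)$. The matrix $P$ is the identity outside its leading $3\times3$ block, and $P_{13}=\theta^2\det P>0$. Therefore
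\[
\Lambda_{31}\Lambda_{45}-\Lambda_{35}\Lambda_{41}=-\frac{P_{13}}{\one^\top P\one}<0 .
\]
This is a circular minor, so $Q$ is not a scaling limit on any open set.
\end{example}

\section{Nonquadratic Scaling Limits}\label{SCnonquad}

We now ask how different Hessians can be joined in one scaling limit. Let $\nu\in\RR^n$ be a vector that is not a multiple of $\one$. We say that $F$ has a {\em crease with normal $\nu$} at $x^0$ if
\[
F(x^0+x)=\ell(x)+Q(x)+\gamma\,\ip\nu x_+^2+o(|x|^2)
\]
for an affine function $\ell$, a quadratic form $Q$, and a number $\gamma\ne0$. This is the local form of a $C^1$ function whose Hessian jumps across a smooth hypersurface.

The vector $\nu$ is {\em cyclically unimodal} if there are no indices $a,b,c,d$ in cyclic order with $\min(\nu_a,\nu_c)>\max(\nu_b,\nu_d)$. Equivalently, $\nu$ is nondecreasing along both routes around the cycle from a smallest component to a largest one.

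\begin{theorem}\label{THcrease}
There is a scaling limit having a crease with normal $\nu$ if and only if $\nu$ is cyclically unimodal.
\end{theorem}
\begin{proof}
See Sections~\ref{SCprfexist} and~\ref{SCprfexcl}.
\end{proof}

\begin{example}
For $n=4$ let
\[
F(x)=2|x|^2-(x_1+x_3)_+^2 .
\]
Where $x_1+x_3\le0$, this is the energy of a star with four resistances equal to $4$. Where $x_1+x_3\ge0$, it is the energy of a cycle with four resistances equal to $8$. Both networks are planar, so the mixed second derivatives of $F\circ D$ and $F^\bullet$ are nonpositive on both pieces. Thus $F$ is regular, M-convex, and multimodular. But $(1,0,1,0)$ is not cyclically unimodal, and $F$ is not a scaling limit on any open set meeting the plane $x_1+x_3=0$.
\end{example}

The obstruction persists for smooth functions.

\begin{theorem}\label{THsmooth}
Let $n\ge4$ and $\eta>0$, and let $Q$ be a positive definite form for which all circular minors of $\Lambda(Q)$ are positive. There is a regular $C^\infty$ function $F$ with the following properties.

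\noindent{\rm(1)} $F=Q$ outside the unit ball, and $\|\nabla^2F-\nabla^2Q\|\le\eta$ everywhere.

\noindent{\rm(2)} $F$ is M-convex and multimodular, and each of its second-order Taylor polynomials is a scaling limit on $H$.

\noindent{\rm(3)} $F$ is not a scaling limit on $H$.
\end{theorem}
\begin{proof}
Decrease $\eta$ so that every form with Hessian within $\eta$ of $\nabla^2Q$ is positive definite and has positive circular minors. Let $\chi$ be a smooth function supported in $|x|\le1/2$ and equal to $1$ near $0$. For small $\gamma>0$, the gradient of $\psi=\gamma\chi\cdot(x_1+x_3)_+^2$ is $\eta$-Lipschitz. By Theorem~\ref{THcrease}, $Q+\psi$ is not a scaling limit. By Lemma~\ref{LMblow} (1), neither is $F=Q+\tilde\psi$ for a sufficiently fine mollification $\tilde\psi$ of $\psi$. This gives (1) and (3).

The second-order term of $F$ at each point is a scaling limit by Theorem~\ref{THquad}. It is M-convex by (d), and multimodular because submodularity passes to limits. Hence $F^\bullet$ and $F\circ D$ have nonpositive mixed second derivatives everywhere, which gives (2).
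\end{proof}

\begin{remark}
Theorems~\ref{THquad} and~\ref{THcrease} determine the possible Hessians and the possible normals of creases. They do not describe all scaling limits for $n\ge4$, and we leave that problem open. Theorem~\ref{THsmooth} shows that a description cannot consist of a pointwise condition on the Hessian.
\end{remark}

\section{Proofs}\label{SCproof}

Section~\ref{SCprfplanar} proves Proposition~\ref{PRplanar}, and Section~\ref{SCprfquad} derives Theorem~\ref{THquad} from it. The two directions of Theorem~\ref{THcrease} are proved in Sections~\ref{SCprfexist} and~\ref{SCprfexcl}.

\subsection{Proof for the planar representation}\label{SCprfplanar}

For Part (1), M-convexity of $f_G$ is a case of network induction \cite[Theorem 4.7]{Mnet}. Add a vertex outside the disk and an arc to it from each terminal. A flow delivering $x$ extends to a circulation with value $x_i$ on the $i$th new arc. The integral circulations of a plane graph are exactly the differences of integer potentials on its faces. Let $q_i$ be the potential of the face between the new arcs $i$ and $i+1$, with the sign convention that makes $x=Dq$. Then $f_G(Dq)$ is the infimum, over the other potentials, of a sum of convex functions of differences of two potentials. If two of the distinguished faces coincide, a constraint $q_i=q_j$ is added, which is again a term of this kind. Hence $f_G\circ D$ is submodular.

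For Part (2) we use the following result. We write $[k]=\{1,\dots,k\}$.

\begin{theorem}[{\cite[Theorems 3.9 and 3.12]{SW}}]\label{THsw}
Let $P$ be a real function on the $k$-subsets of $[l]$, where $0<k<l$, such that
\[
P(Sac)+P(Sbd)=\min\{P(Sab)+P(Scd),\ P(Sad)+P(Sbc)\}
\]
for every $(k-2)$-set $S$ and all $a<b<c<d$ outside $S$. Here $Sab$ means $S\cup\{a,b\}$. Then there is an acyclic directed grid in a disk, with sources $1,\dots,k$ and sinks $k+1,\dots,l$ in order on the boundary and with real arc lengths, such that $P(J)-P([k])$ is the minimum total length of vertex-disjoint paths from $[k]\setminus J$ to $J\setminus[k]$.
\end{theorem}

In this grid all horizontal arcs have the same direction, and so do all vertical arcs. The weights in \cite{SW} are placed on faces; summing them along columns gives the arc lengths.

Put $k=nm$ and divide $[nk]$ into consecutive blocks $U_1=[k],U_2,\dots,U_n$ of size $k$. For a $k$-set $J$ let $x(J)_i=|J\cap U_i|-m$. These vectors range over $m\Delta\cap\HZ$. The function $P(J)=f(x(J))$ is the restriction of a splitting of $f$ to a translate of the unit cube. By Proposition~\ref{PRop} (3) and Lemma~\ref{LMoct}, it satisfies the hypothesis of Theorem~\ref{THsw}.

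In the resulting grid, replace each interior vertex by an arc that separates its entering arcs from its leaving arcs. This preserves planarity, since the entering arcs are consecutive around the vertex. Add arcs from a terminal $w_1$ to the sources, and from the sinks in $U_i$ to a terminal $w_i$ for $i\ge2$. Give the new arcs length zero, and give all arcs capacity interval $[0,1]$. The network is planar because the blocks are consecutive. Its integral flows are exactly the systems of disjoint paths, and a system for $J$ delivers $x(J)+m\one-ke_1$.

The constant vector $m\one-ke_1$ lies in $\HZ$. It can be cancelled by arcs with prescribed flows along the boundary between consecutive terminals. Giving one of these arcs the constant cost $P([k])$ completes the construction.
\qed

\subsection{Proof for quadratic scaling limits}\label{SCprfquad}

Conditions (c) and (d) are equivalent by Theorem~\ref{THcim}, and (b) clearly implies (a).

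Assume (c), and use the arc costs $\varphi_a(s)=r_as^2/2$. Then $f_G\in\PP_n$ and $f_G\ge Q$. For $x\in\HZ$ let $\xi^*$ be the optimal real flow. By flow integrality, some integral flow $\xi$ with $|\xi_a-\xi_a^*|\le1$ for all $a$ delivers $x$. Since $\xi-\xi^*$ is a circulation, optimality gives $\sum_ar_a\xi_a^*(\xi_a-\xi_a^*)=0$. Hence $f_G(x)\le Q(x)+\frac12\sum_ar_a$, which is (b).

It remains to derive (d) from (a). We regularize the networks of Proposition~\ref{PRplanar} so that their Hessians are response matrices, and then pass to the limit in the minors.

By Lemma~\ref{LMblow} (2) we may take $\Omega=H$. For large $k$, let $G_k$ induce the restriction of $f_k$ to $m_k\Delta\cap\HZ$ as in Proposition~\ref{PRplanar} (2). Let $c_k(\xi)$ be its affine cost function. For $\eps,\eta\ge0$ define
\begin{equation}\label{qp}
E_k^{\eps,\eta}(p)=m_k^{-2}\max\Big\{\ip{m_kp}{x}-c_k(\xi)-\frac\eps2|x|^2-\frac\eta2|\xi|^2\Big\},
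\end{equation}
where $\xi$ ranges over the real flows that satisfy the capacity and conservation constraints, and $x$ is the vector delivered by $\xi$.

For $\eps=\eta=0$ the maximum is attained by an integral flow. Therefore $E_k^{0,0}(p)$ converges locally uniformly to $\max_{x\in\Delta}\{\ip px-Q(x)\}$. These functions have a common Lipschitz constant, and for $\eps>0$ conjugacy gives
\[
E_k^{\eps,0}(p)=\min_{p'}\{E_k^{0,0}(p')+|p-p'|^2/(2\eps)\}.
\]
Thus $E_k^{\eps,0}$ converges locally uniformly to
\[
E(p)=\max_{x\in\Delta}\{\ip px-Q(x)-\tfrac\eps2|x|^2\}.
\]
Fix $\eps>0$. As the capacities are finite, we can choose $\eta_k>0$ so small that $E_k=E_k^{\eps,\eta_k}$ also converges to $E$. Each $E_k$ is convex with a $(1/\eps)$-Lipschitz gradient, being the conjugate of an $\eps$-strongly convex function. Hence $\nabla E_k\to\nabla E$ locally uniformly.

We claim that $\nabla^2E_k$ is almost everywhere the response matrix of a planar resistor network. The maximizer in \eqref{qp} is unique, and $\nabla E_k(p)=x/m_k$. The optimality conditions provide vertex potentials $\pi$ with
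\[
\pi(w_i)=m_kp_i-\eps x_i,\qquad \pi(v')-\pi(v)=c_{k,a}+\eta_k\xi_a .
\]
The second equation holds for each arc $a=(v,v')$ whose flow is strictly between its bounds, and $c_{k,a}$ is the unit cost of that arc. Divide the space of $p$ into finitely many sets according to which arcs are at their lower and upper bounds. For two points in the same set, subtract the equations. The differences of $\pi$ and $-\xi$ satisfy the laws of Ohm and Kirchhoff in the following network: the arcs at their bounds are deleted, the other arcs have resistance $\eta_k$, and a resistance $\eps$ is placed in series at each terminal. This network is planar. On each of the sets, $\nabla E_k$ therefore agrees with an affine map whose linear part is a planar response matrix, which proves the claim.

By Theorem~\ref{THcim}, the circular minors of $\nabla^2E_k$ are nonnegative almost everywhere. We now use the weak continuity of minors \cite[Theorem 8.20]{Dac}: if maps with a common Lipschitz constant converge locally uniformly, then each minor of their Jacobian matrices converges in the sense of distributions to the corresponding minor for the limit. Applied to $\nabla E_k$, this shows that the circular minors of $\nabla^2E$ are nonnegative almost everywhere.

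Near $p=0$ the constraint $x\in\Delta$ is inactive, and $\nabla^2E=\Lambda(I+\eps\Lambda)^{-1}$ with $\Lambda=\Lambda(Q)$. Letting $\eps\downarrow0$ gives (d).
\qed

\subsection{Proof for the existence of creases}\label{SCprfexist}

Let $\nu$ be cyclically unimodal, with a largest component $\nu_a$ and a smallest component $\nu_b$. Take the cycle with arcs $(w_i,w_{i+1})$ and costs $r_i\xi_i^2$, where $r_i=|\nu_{i+1}-\nu_i|$. Let $R(x)$ be the minimum cost of a real flow on it that delivers $x$. This is a quadratic form.

Let $\xi^0$ send half a unit from $w_b$ to $w_a$ along each side of the cycle. Unimodality gives $r_i\xi_i^0=(\nu_{i+1}-\nu_i)/2$. Hence $\sum_ir_i\xi_i\xi_i^0=\ip\nu x/2$ whenever $\xi$ delivers $x$, and
\[
R(x-s(e_a-e_b))=R(x)-s\ip\nu x+\tfrac12s^2(\nu_a-\nu_b).
\]
Now add a chord from $w_b$ to $w_a$ that carries any flow $s\ge0$ at no cost. The network $G$ remains planar, and the minimum cost of real flows becomes
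\[
F(x)=R(x)-\frac{\ip\nu x_+^2}{2(\nu_a-\nu_b)} .
\]
Rounding an optimal flow gives $F(z)\le f_G(z)\le F(z)+O(|z|+1)$ on $\HZ$. Thus $F$ is a scaling limit with the required crease.
\qed

\subsection{Proof for the exclusion of creases}\label{SCprfexcl}

Suppose that a scaling limit has a crease whose normal is not cyclically unimodal. We first move the crease to the plane $x_1+x_3=0$ in four variables. We then express the function values above and below this plane by two minimization problems on the plane. Finally, a reflection shows that these problems have the same asymptotic value, which contradicts the jump of the Hessian.

\subsubsection{Reduction to a standard crease}

\begin{lemma}\label{LMred}
Under this supposition, there are finite-valued $f_k\in\PP_4$ with a scaling limit on $H$ of the form
\begin{equation}\label{std}
F(x)=Q(x)+\gamma\,(x_1+x_3)_+^2,\qquad\gamma\ne0,
\end{equation}
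where $Q$ is a quadratic form. Moreover, there are vectors $p_k(z)\in H$ and a constant $C$, independent of $k$, such that
\begin{equation}\label{c11}
0\le f_k(z+d)-f_k(z)-\ip{p_k(z)}d\le C|d|^2\qquad(z,d\in\HZ).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{LMblow} (2), and fix at zero all variables except four that violate unimodality. We obtain a scaling limit
\[
F(x)=\tfrac12x^\top Ax+\gamma\ip\nu x_+^2
\]
on $H$ with $n=4$, where $A$ is symmetric. Since $s_+^2=s^2-(-s)_+^2$, we may assume $\min(\nu_1,\nu_3)>\max(\nu_2,\nu_4)$. Put $\tau=(1,-1,1,-1)$. After adding a multiple of $\one$ to $\nu$ and rescaling $\nu$ and $\gamma$, we have $\tau_i\nu_i>1$ for all $i$.

For small $\eps>0$, add $\frac12\sum_i\rho_ix_i^2$ to $F$ and to each $f_k$, where
\[
\rho_i=\frac{\tau_i\nu_i-1}{4\eps}-\tau_i(A\tau)_i>0 .
\]
The new matrix $A$ satisfies $\nu=\tau+4\eps A\tau$. We take $\eps$ so small that the two quadratic pieces $F_-=\frac12x^\top Ax$ and $F_+=F_-+\gamma\ip\nu x^2$ are positive definite, and that $1+8\eps\gamma\ip\nu\tau>0$.

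Define $F^\eps$ and $F_\pm^\eps$ as in \eqref{ring}, with real $\xi$. For $F^\eps(x)$, the optimality condition is $\xi=\eps D^\top\nabla F(y)$, where $y=x-D\xi$. Since $DD^\top\tau=4\tau$, it gives
\[
\ip\tau x=\ip\tau y+4\eps\ip\tau{\nabla F(y)}
=\ip\nu y+8\eps\gamma\ip\nu\tau\ip\nu y_+ .
\]
Thus $\ip\tau x=2(x_1+x_3)$ has the same sign as $\ip\nu y$. It follows that $F^\eps=F_+^\eps$ where $x_1+x_3\ge0$, and $F^\eps=F_-^\eps$ where $x_1+x_3\le0$. The quadratic forms $F_\pm^\eps$ are distinct, because their conjugates are $F_\pm^\bullet(p)+\frac\eps2|D^\top p|^2$. As $F^\eps$ is $C^1$, it has the form \eqref{std}.

Restrict each $f_k$ to a box $\|z\|_\infty\le R_km_k$, where $R_k\to\infty$ so slowly that $f_k-F=o(m_k^2)$ uniformly on the box. Then $f_k^\eps\in\PP_4$ is finite-valued, and $f_k^\eps\ge F^\eps-o(m_k^2)$. Rounding the real minimizer $\xi$ gives $f_k^\eps(z)\le F^\eps(z)+o(m_k^2)$ uniformly for $|z|=O(m_k)$. Hence $F^\eps$ is a scaling limit of the $f_k^\eps$.

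Every $d\in\HZ$ equals $D\zeta$ for some $\zeta\in\ZZ^4$ with $|\zeta|=O(|d|)$. Using $\xi\pm\zeta$ in \eqref{ring} gives
\[
f_k^\eps(z+d)+f_k^\eps(z-d)-2f_k^\eps(z)\le|\zeta|^2/\eps .
\]
Let $p_k(z)$ be a subgradient at $z$ of the convex extension of $f_k^\eps$. The remainders in \eqref{c11} for $d$ and $-d$ are then nonnegative, and their sum is the left-hand side above. Thus $f_k^\eps$ and $F^\eps$ have the required properties.
\end{proof}

\subsubsection{A variational formula}

Let $f\in\PP_4$ be finite-valued. We write $f(i,j;t)$ for its value at
\begin{equation}\label{coord}
x=(i+t/2,\ j-t/2,\ -i+t/2,\ -j-t/2)\qquad(t\in\ZZ,\ \ i,j\in\ZZ+t/2),
\end{equation}
so that $t=x_1+x_3$. The points of $\ZZ^2$ are called {\em vertices}. The unit squares are called {\em cells} and are identified with their centers.

Given a function $g$ and a point $c$ of the plane, let $g_{00},g_{10},g_{01},g_{11}$ be the values of $g$ at $c+(-\frac12,-\frac12)$, $c+(\frac12,-\frac12)$, $c+(-\frac12,\frac12)$, $c+(\frac12,\frac12)$, respectively. Let $\bar g(c)$ be their average, and put $\delta g(c)=g_{00}+g_{11}-g_{10}-g_{01}$. In this notation \eqref{oct} reads
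\begin{equation}\label{rec}
f(c;t+1)+f(c;t-1)=\min\{g_{00}+g_{11},\ g_{10}+g_{01}\},\qquad g=f(\cdot\,;t).
\end{equation}
Define $Y=f(\cdot\,;0)$ on the vertices, and $X^\pm=f(\cdot\,;\pm1)$ and $Z=(X^+-X^-)/2$ on the cells. By \eqref{rec} with $t=0$,
\begin{equation}\label{XYZ}
X^\pm=\bar Y-\tfrac14|\delta Y|\pm Z .
\end{equation}

\begin{theorem}[\cite{RR}; see also \cite{EKLP,Spe}]\label{THrr}
Let $f$ be a real solution of \eqref{rec}, and let $S=[0,r]^2$ have center $c_S$, where $r$ is a positive integer. Then
\begin{equation}\label{rr}
f(c_S;r)=\min_{a,b}\Big\{\sum_{c\text{ cell of }S}\delta a(c)\,X^+(c)-\sum_{v\text{ interior vertex of }S}\delta b(v)\,Y(v)\Big\}.
\end{equation}
Here $a$ ranges over the integer functions on the vertices of $S$ that equal $ij/r$ on the boundary and increase by $0$ or $1$ with each unit step in $i$ or $j$. The function $b$ ranges over the integer functions on the cells of $S$ with
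\begin{equation}\label{compat}
\max(a_{00},a_{11}-1)\le b(c)\le\min(a_{10},a_{01}).
\end{equation}
\end{theorem}

The arrays $\delta a$ and $\delta b$ are the compatible pairs of alternating sign matrices. In the cited papers they index the terms, all with positive coefficients, of the Laurent polynomial that solves the multiplicative form of \eqref{rec}. Substituting $\exp(-f/\eps)$ for the initial values and letting $\eps\downarrow0$ gives \eqref{rr}.

A real function on vertices is {\em admissible} if its values at adjacent vertices differ by at most $1$. For a lattice square $S$ with side $r$ and center $c_S=(i_0,j_0)$, put
\[
\sigma_S(i,j)=\frac2r(i-i_0)(j-j_0).
\]
Suppose that each cell $c$ has a cost $\Gamma_c(h)$ depending on the values of $h$ at its corners. We write $\Gamma(h;S)$ for the sum of these costs over the cells of $S$, and define
\[
\mu^\pm(S)=\min\{\Gamma(h;S)\mid h\text{ is admissible on $S$, and }h=\pm\sigma_S\text{ on }\partial S\}.
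\]

\begin{lemma}\label{LMvar}
Take the cell costs
\begin{align}
\Gamma_c(h)={}&\tfrac12(\delta Y(c))_+|h_{10}-h_{01}|+\tfrac12(\delta Y(c))_-|h_{00}-h_{11}|\notag\\
&+\big(Z(c-(1,0))-Z(c)\big)(h_{01}-h_{00}).\label{cell}
\end{align}
For every lattice square $S$ of side $r$,
\begin{equation}\label{var}
\mu^+(S)-\mu^-(S)=2f(c_S;r)-2f(c_S;-r)-2J(S),
\end{equation}
where $J(S)$ is the sum of $Z$ over the $r$ cells in the rightmost column of $S$ and the $r$ cells immediately to the left of $S$.
\end{lemma}
\begin{proof}
By translation we may assume $S=[0,r]^2$. By the symmetry $t\mapsto-t$, formula \eqref{rr} gives $f(c_S;-r)$ when $X^+$ is replaced by $X^-$. Its constraints are integer bounds on differences of variables, with integer boundary values, so we may allow real $a$ and $b$. Put $h=2a-i-j+r/2$. Then $h$ ranges over the admissible functions equal to $\sigma_S$ on $\partial S$, and $\delta h=2\delta a$. In what follows, a {\em constant} is a quantity that depends only on $Y$ and $S$. It is therefore the same for both signs.

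On the cells touching $\partial S$, condition \eqref{compat} determines $b$ independently of $a$. By summation by parts, the second sum in \eqref{rr} thus equals $\sum_cb(c)\delta Y(c)$ up to a constant. We can now optimize each $b(c)$ separately. Up to a constant, $2f(c_S;\pm r)$ is the minimum over $h$ of
\[
\sum_c\big[X^\pm\delta h-(\delta Y)_+\min(h_{10},h_{01})+(\delta Y)_-\max(h_{00},h_{11})\big].
\]
Substitute \eqref{XYZ} together with
\begin{align*}
\min(h_{10},h_{01})&=\bar h-\tfrac14\delta h-\tfrac12|h_{10}-h_{01}|,\\
\max(h_{00},h_{11})&=\bar h+\tfrac14\delta h+\tfrac12|h_{00}-h_{11}|.
\end{align*}
The summand becomes $\pm Z\,\delta h+V_c(h)+(\bar Y\delta h-\bar h\,\delta Y)$, where $V_c(h)$ is the first line of \eqref{cell}. We have
\[
\bar Y\delta h-\bar h\,\delta Y=\tfrac12\big[(Y_{10}+Y_{01})(h_{00}+h_{11})-(Y_{00}+Y_{11})(h_{10}+h_{01})\big].
\]
In the sum of this expression over the cells, the coefficient of $h(v)$ vanishes for each interior vertex $v$. Hence this sum is a constant.

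The vertical increments of $h$ are $1$ on the right side of $S$ and $-1$ on the left side. Summation by parts along each row therefore gives
\[
\sum_cZ\,\delta h=J(S)+\sum_c\big(Z(c-(1,0))-Z(c)\big)(h_{01}-h_{00}).
\]
Since $V_c(-h)=V_c(h)$, we conclude that $2f(c_S;\pm r)=B\pm J(S)+\mu^\pm(S)$ with one constant $B$. Subtraction gives \eqref{var}.
\end{proof}

\subsubsection{A reflection lemma}

Let $z^*$ denote the reflection of $z$ in the center of a square. The operation that takes $h(z)$ to $-h(z^*)$ exchanges the two boundary conditions and preserves the distribution of slopes. The next lemma exploits this for cell costs that may vary arbitrarily with the position. We write $|S|$ for the area of $S$.

\begin{lemma}\label{LMrefl}
Let $m_k$ satisfy \eqref{dyadic}. Let $\Gamma^k_c$ be cell costs that vanish at $h=0$, are unchanged when a constant is added to $h$, and have a Lipschitz constant independent of $k$ and $c$. Suppose that, for one number $\beta$,
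\[
\frac{\mu_k^+(m_kS)-\mu_k^-(m_kS)}{|m_kS|}\longrightarrow\beta
\]
for every dyadic square $S\subseteq[0,1]^2$. Then $\beta=0$.
\end{lemma}
\begin{proof}
The constants in $O(\cdot)$ below depend only on the Lipschitz constant. Note that $\Gamma_c^k(h)=O(1)$ for admissible $h$.

\medskip
{\em Step 1: Passing to a homogeneous square.}
Let $\Sigma=\mathbb{Q}^2\cap[-1,1]^2$. For $s\in\Sigma$ and a dyadic square $S$, let $\alpha_k(S,s)$ be the minimum of $\Gamma^k(h;m_kS)/|m_kS|$ over the admissible $h$ with $h(v)=\ip sv$ on the boundary. Pass to a subsequence along which all these numbers converge, say to $\alpha(S,s)$.

Minimizers on the four quarters of $S$ fit together. Hence $\alpha(S,s)$ is at most the average of its values on the quarters. For fixed $s$, let $\alpha^{(l)}(\cdot,s)$ be the step function equal to $\alpha(S,s)$ on each dyadic square $S$ of side $2^{-l}$. These functions form a bounded submartingale, so they converge in $L^1$.

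Let $\Sigma_d$ consist of the first $d$ elements in an enumeration of $\Sigma$. For large $l$,
\[
\sum_{s\in\Sigma_d}\sum_{j=1}^d\big\|\alpha^{(l+j)}(\cdot,s)-\alpha^{(l)}(\cdot,s)\big\|_{L^1}<4^{-d}/d .
\]
By averaging, there is a dyadic square $S_d$ of side $2^{-l}$ such that $|\alpha(S,s)-\alpha(S_d,s)|<1/d$ for all $s\in\Sigma_d$ and all dyadic $S\subseteq S_d$ at most $d$ generations below $S_d$. For each $d$, choose $k$ sufficiently large, keep only the square $m_kS_d$, and translate its lower left corner to the origin. After taking a subsequence and renaming, we still have \eqref{dyadic}, and
\begin{equation}\label{hom}
\alpha_k(S,s)\to\alpha(s)\ \text{ for all dyadic $S$ and all $s\in\Sigma$},\qquad
\frac{\mu_k^+-\mu_k^-}{m_k^2}\to\beta .
\end{equation}
Here $\alpha(s)$ does not depend on $S$, and $\mu_k^\pm=\mu_k^\pm([0,m_k]^2)$.

\medskip
{\em Step 2: Changing boundary values.}
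Let $T$ be a lattice square of side $r$, and let $h$ be admissible on $T$. Let $u$ differ by at most $1-\kappa$ at adjacent vertices, where $\kappa>0$, and assume $|h-u|\le2\theta r$ on $T$. Write $\operatorname{dist}$ for the distance to $\partial T$. The pointwise median $h'$ of
\[
u-\kappa\operatorname{dist},\qquad h,\qquad u+\kappa\operatorname{dist}
\]
is admissible and equals $u$ on $\partial T$. It equals $h$ wherever $\operatorname{dist}\ge2\theta r/\kappa$. Hence
\begin{equation}\label{glue}
|\Gamma^k(h';T)-\Gamma^k(h;T)|=O(\theta r^2/\kappa+r).
\end{equation}

\medskip
{\em Step 3: A lower bound for $\mu_k^+$.}
Fix $0<\lambda<1/4$ and put $\kappa=\lambda^2$. Let $h_k$ be the convex combination of a minimizer for $\mu_k^+$ and of $\sigma_{[0,m_k]^2}$, with weights $1-\lambda$ and $\lambda$. Its total cost is $\mu_k^++O(\lambda m_k^2)$. Along a subsequence, $h_k(m_k\,\cdot)/m_k$ converges uniformly to a Lipschitz function $\phi$ on $[0,1]^2$. The function $\phi$ equals $\sigma_{[0,1]^2}$ on the boundary. Its partial derivatives have absolute value at most $1$, and at most $1-2\kappa$ on $[\lambda,1-\lambda]^2$.

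Fix $\theta>0$. Call a dyadic square $S\subseteq[\lambda,1-\lambda]^2$ of side $2^{-l}$ {\em good} if $|\phi-\ell_S|\le\theta2^{-l}$ on $S$ for an affine function $\ell_S$ whose gradient $s_S$ lies in $\Sigma$ and satisfies $\|s_S\|_\infty\le1-\kappa$. If $\phi$ is differentiable at an interior point of $[\lambda,1-\lambda]^2$, then the squares containing that point are good for all large $l$. By Rademacher's theorem, we can fix $l$ so that the good squares cover all but $O(\lambda)$ of the area.

For a good $S$, apply Step 2 with $h=h_k$ and $u=m_k\ell_S(\cdot/m_k)$. By \eqref{hom} and \eqref{glue},
\[
\Gamma^k(h_k;m_kS)\ge\big(\alpha(s_S)-O(\theta/\kappa)-o(1)\big)|m_kS| .
\]
Summing over the good squares, we obtain
\begin{equation}\label{lower}
\mu_k^+/m_k^2\ge\sum_{S\text{ good}}\alpha(s_S)|S|-O(\lambda+\theta/\kappa)-o(1).
\end{equation}

\medskip
{\em Step 4: An upper bound for $\mu_k^-$.}
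Put $z^*=(1,1)-z$ and $\psi(z)=-\phi(z^*)$. The function $u_k=m_k\psi(\cdot/m_k)$ is admissible and satisfies the boundary condition for $\mu_k^-$. Let $S$ be good, let $S^*$ be its reflection, and put $r=m_k2^{-l}$. On $m_kS^*$, the function $u_k$ is within $\theta r$ of an affine function $\ell^*$ with the {\em same} gradient $s_S$.

Divide $S^*$ into a fixed number of equal dyadic squares $S'$ of side at most $\theta2^{-l}$. On each $m_kS'$ take an admissible function of least cost with boundary values $\ell^*$. These functions fit together to an admissible function on $m_kS^*$ that is within $\theta r$ of $\ell^*$. By \eqref{hom}, its cost is $(\alpha(s_S)+o(1))r^2$. Use Step 2 to change its boundary values to $u_k$.

Do this for every good $S$, and use $u_k$ at all other vertices. The result is feasible for $\mu_k^-$, and therefore
\begin{equation}\label{upper}
\mu_k^-/m_k^2\le\sum_{S\text{ good}}\alpha(s_S)|S|+O(\lambda+\theta/\kappa)+o(1).
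\end{equation}

From \eqref{lower} and \eqref{upper} we get $\beta\ge-O(\lambda+\theta/\kappa)$. Letting $\theta\downarrow0$ and then $\lambda\downarrow0$ gives $\beta\ge0$. Steps 3 and 4 apply equally with the two boundary conditions exchanged, so $\beta\le0$ as well.
\end{proof}

\subsubsection{Completion of the proof}

Take $f_k$ and $F$ from Lemma~\ref{LMred}, with $m_k$ satisfying \eqref{dyadic}. Define $Y_k$, $Z_k$, $J_k$, and $\Gamma_c^k$ from $f_k$ as above. The coefficients in \eqref{cell} are second differences of $f_k$, so they are uniformly bounded by \eqref{c11}. Hence the cell costs meet the requirements of Lemma~\ref{LMrefl}.

For $|z|=O(m_k)$, apply \eqref{c11} with $d=\lfloor\theta m_k\rfloor(e_i-e_j)$, where $\theta>0$. Together with \eqref{limit} and the homogeneity of $F$, this gives
\[
\ip{p_k(z)-\nabla F(z)}{d}=O(\theta^2m_k^2)+o(m_k^2).
\]
As $\theta$ is arbitrary, $p_k(z)=\nabla F(z)+o(m_k)$ uniformly for such $z$.

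In the coordinates \eqref{coord}, let $\ell(c)$ be the derivative of $F(c;t)$ with respect to $t$ at $t=0$. By \eqref{std}, $\ell$ is linear and
\[
F(c;r)-F(c;-r)=2r\ell(c)+\gamma r^2\qquad(r\ge0).
\]
By \eqref{c11} and the estimate for $p_k$, we also have $Z_k(c)=\ell(c)+o(m_k)$ uniformly for $|c|=O(m_k)$.

Let $S\subseteq[0,1]^2$ be dyadic, and let $T=m_kS$ have side $r$ and center $c_T$. Then
\[
J_k(T)=2r\ell(c_T)+o(m_k^2),\qquad
f_k(c_T;r)-f_k(c_T;-r)=2r\ell(c_T)+\gamma r^2+o(m_k^2).
\]
Formula \eqref{var} now yields $\mu_k^+(T)-\mu_k^-(T)=2\gamma r^2+o(m_k^2)$. Thus Lemma~\ref{LMrefl} applies with $\beta=2\gamma$ and gives $\gamma=0$, contrary to \eqref{std}. This proves Theorem~\ref{THcrease}.
\qed

\end{document}
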